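# Sharp Privacy-Accuracy Trade-offs near the Bayes Error in High-Dimensional Regression under Joint and Component-wise On-Average KL

Claude

*Autonomous unpublished manuscript*

## Abstract

Sakata and Tanzawa (2026) computed privacy-accuracy curves for two perturbations of the high-dimensional LASSO, measuring leakage by a component-wise version of the on-average KL divergence. We determine how far such curves can be improved at their high-accuracy end when every randomized mechanism is allowed.

Our results hold for i.i.d. Gaussian design, Gaussian noise of any known positive variance, any known nondegenerate i.i.d. prior with all moments finite, and almost every ratio $\alpha=\lim n/p$. Let $m$ and $E$ be the Bayes estimation and generalization errors, and let $\kappa\in(0,1)$ be the stability parameter of the Bayes-optimal fixed point of state evolution. Let $p\to\infty$, and then let the leakage budget $\varepsilon\to\infty$. The least excess error is asymptotic to $m^2/(2E\varepsilon)$ under the on-average KL divergence, and to $m^2/((1-\kappa)E\varepsilon)$ under its component-wise version. We also prove a lower bound for every $\varepsilon$.

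The two criteria therefore have different optimal curves, and noise that is independent across coordinates cannot be optimal for the first. For Bernoulli-Gaussian signals of density $\rho<\alpha$, the best constant for isotropic Gaussian output perturbation exceeds the optimal one by a factor that tends to $2\alpha/(\rho(\alpha-\rho))$ as the observation noise vanishes.

## 1 Introduction

Differential privacy limits what a released estimate reveals about any one record (Dwork et al., 2006). In regression, it is commonly enforced by adding noise to the estimate or to the objective function (Chaudhuri et al., 2011). When the number of parameters is proportional to the number of samples, both the statistical error and the cost of this noise are of order one. Comparing mechanisms then requires exact constants.

Sakata and Tanzawa (2026) made such a comparison for the LASSO using approximate message passing (AMP). They start from the on-average KL divergence, OnAveKL, of Wang et al. (2016). Since AMP describes only marginal distributions, they evaluate the sum of the marginal divergences, which they call cwOnAveKL. They find that sparsity helps privacy and that leakage grows near the stability boundary of AMP.

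Their analysis concerns two particular mechanisms. It leaves open what the best possible curve is, whether the effect of instability can be avoided, and whether the component-wise criterion is a reliable guide to mechanism design.

We answer these questions at the high-accuracy end of the curve, where the leakage budget is large and the error approaches the Bayes error. Under cwOnAveKL, every mechanism pays a factor $1/(1-\kappa)$, where $\kappa<1$ is the AMP stability condition. Under OnAveKL, this factor can be removed completely, along with a further factor of two.

### 1.1 Related Works

**Private regression in the proportional regime.** Dwork, Tankala and Zhang (2024) obtain the exact errors of several private algorithms. Tanzawa and Sakata (2026) improve objective perturbation for heterogeneous covariates, again using cwOnAveKL. These works analyze given mechanisms.

**Lower bounds for private estimation.** Fingerprinting arguments (Bun et al., 2014) give minimax rates for private regression (Cai et al., 2021). Bombari et al. (2025) prove the rate $\alpha^{-1}+\alpha^{-2}\varepsilon^{-1}$ for large $\alpha$ under $\varepsilon$-zero-concentrated differential privacy. These bounds concern the total error and hold up to constant or logarithmic factors. They do not determine the excess over the Bayes error at a fixed $\alpha$. Our lower bounds are also of fingerprinting type, but use the information that a small block of samples adds to the posterior.

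**Accuracy, stability and memorization.** Cheng et al. (2022) and Cheng and Barber (2026) bound the excess over the Bayes error in terms of the training error. Chakraborty et al. (2026) study estimation under stability constraints. Neither type of constraint is a divergence between output distributions.

**On-average privacy measures.** Posterior sampling is a known privacy mechanism (Wang et al., 2015), and its OnAveKL equals a generalization gap (Wang et al., 2016). Feldman and Steinke (2018) calibrate noise to the variance under a leave-one-out KL criterion. Our mechanisms use these ideas together with subsampling (Kasiviswanathan et al., 2011).

**Bayes-optimal asymptotics.** The scalar description of Bayes-optimal regression was predicted by the replica method (Guo and Verdú, 2005). The formulas for the error were proved by Reeves and Pfister (2019) and Barbier et al. (2019), and we use the latter theorem as an input. Clarté et al. (2024) study correlations between resampled convex estimators. We prove the counterpart that we need for the posterior mean by the cavity method.

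### 1.2 Our contribution

All results assume Setting D below and a regular ratio $\alpha$ (Definition 3.1), which excludes a set of measure zero.

- **Sharp constant under OnAveKL:** We prove a lower bound for all mechanisms and all budgets $\varepsilon$. As $\varepsilon\to\infty$, it is attained by a noisy average of posterior samples drawn after deleting a small fraction of the data.

- **Sharp constant under cwOnAveKL:** As $\varepsilon\to\infty$, the optimal excess error is larger by exactly the factor $2/(1-\kappa)$.

- **Comparison with output perturbation:** In the same limit, isotropic Gaussian noise loses a further explicit factor, whichever estimator it is added to. For Bernoulli-Gaussian signals with $\rho<\alpha$ and vanishing observation noise, this factor is $1/\rho$.

Our mechanisms know the prior and the noise level. We do not claim that they are computationally efficient or private in the worst case.

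## 2 Problem setting

### 2.1 Data model and mechanisms

**Setting D.** The dataset $\mathcal D$ consists of $n$ samples $d_\mu=(x_\mu,y_\mu)$ with
$$y_\mu=x_\mu^\top\beta^{(0)}+\xi_\mu ,$$
and $n/p\to\alpha\in(0,\infty)$. The following variables are independent.

1. **Predictors.** $x_\mu\sim\mathcal N(0,I_p/p)$.
2. **Coefficients.** The entries of $\beta^{(0)}$ are i.i.d. from a law $\pi$ that has all moments finite and is not a point mass.
3. **Observation noise.** $\xi_\mu\sim\mathcal N(0,\sigma^2)$ with $\sigma>0$.

The model of Sakata and Tanzawa is the case $\pi=(1-\rho)\delta_0+\rho\,\mathcal N(0,1)$.

A *mechanism* is any Markov kernel $M$ that releases a vector $W\sim M(\mathcal D)$ in $\mathbb R^p$. It may depend on $\pi,\sigma,n,p$. We write $M_i(\mathcal D)$ for the law of $W_i$.

### 2.2 Evaluation Criteria: Accuracy and Privacy

**(1) Excess error.** Let $\widehat\beta=\mathbb E[\beta^{(0)}\mid\mathcal D]$ and $\mathrm{mmse}_n=\mathbb E\|\beta^{(0)}-\widehat\beta\|_2^2/p$. The generalization error of $M$ equals $\sigma^2+\mathrm{mmse}_n+\delta(M)$, where
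$$\delta(M)=\frac1p\,\mathbb E\|W-\widehat\beta\|_2^2 .$$

**(2) Leakage.** Let $\mathcal D'_\mu$ be $\mathcal D$ with $d_\mu$ replaced by a fresh sample from the same $\beta^{(0)}$. Define
$$\mathrm{OnAveKL}=\frac1n\sum_{\mu}\mathbb E\,\mathrm{KL}\big(M(\mathcal D)\,\|\,M(\mathcal D'_\mu)\big),$$
$$\mathrm{cwOnAveKL}=\frac1n\sum_{\mu}\sum_{i}\mathbb E\,\mathrm{KL}\big(M_i(\mathcal D)\,\|\,M_i(\mathcal D'_\mu)\big).$$

**(3) Optimal curves.** Let $\Delta_p(\varepsilon)$ be the infimum of $\delta(M)$ subject to $\mathrm{OnAveKL}\le\varepsilon$. Define $\Delta^{\rm cw}_p(\varepsilon)$ in the same way with cwOnAveKL. Let $\Delta^{\rm out}_p(\varepsilon)$ be the infimum over output perturbations $W=T(\mathcal D)+\mathcal N(0,tI_p)$, where $T$ is any estimator and $t>0$.

The two criteria agree when the coordinates of $W$ are independent given $\mathcal D$. Moreover, replacing $M$ by the product of its marginals preserves $\delta(M)$ and cwOnAveKL. Hence $\Delta^{\rm cw}_p$ is also the optimal OnAveKL curve among mechanisms with conditionally independent coordinates, and
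$$\Delta_p\le\Delta_p^{\rm cw}\le\Delta_p^{\rm out}.$$

We drop the subscript $p$ to denote the upper or lower limit as $p\to\infty$. Every statement holds for both.

## 3 Asymptotic Distribution of the Bayes Estimator

### 3.1 State evolution and stability

Consider the scalar channel $Y_t=t\beta_*+Z_t$, where $\beta_*\sim\pi$ and $Z$ is an independent Brownian motion. Put
$$f_t(Y_t)=\mathbb E[\beta_*\mid Y_t],\qquad v_t=\mathrm{Var}(\beta_*\mid Y_t),\qquad I(t)=I(\beta_*;Y_t).$$
Then $I'(t)=\mathbb Ev_t/2$ and $(\mathbb Ev_t)'=-\mathbb Ev_t^2$ (Guo et al., 2011). The replica potential is
$$\Phi_\alpha(t)=I(t)+\frac\alpha2\log\frac{\alpha}{t\sigma^2}+\frac{t\sigma^2-\alpha}2,\qquad t>0 .$$
At a minimizer $s$, define
$$m=\mathbb Ev_s,\qquad E=\sigma^2+m,\qquad \kappa=\frac{\mathbb E(sv_s)^2}{\alpha}.$$
Stationarity gives $s=\alpha/E$, which is the fixed-point equation of state evolution.

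**Definition 3.1.** The ratio $\alpha$ is *regular* if $\Phi_\alpha$ has a unique global minimizer and $\kappa<1$.

The quantity $sv_s$ is the slope of the AMP denoiser. For soft thresholding, the mean squared slope is the fraction $\widehat\rho$ of active coefficients. Thus $\kappa<1$ is the Bayes counterpart of the condition $\widehat\rho/\alpha<1$ of Sakata and Tanzawa. We do not assume that AMP reaches this fixed point.

**Lemma 3.2.** *The regular ratios form an open set of full measure. On this set, $s$, $m$ and $E$ are continuously differentiable in $\alpha$, and*
$$s'=\frac1{E(1-\kappa)} .$$

We use the following published result.

**Theorem 3.3** (Barbier et al., 2019, Theorems 1 and 2, for the linear channel). *Suppose that $n/p\to\alpha$ and that $\Phi_\alpha$ has a unique minimizer. Then $I(\beta^{(0)};\mathcal D)/p\to\min\Phi_\alpha$ and $\mathrm{mmse}_n\to m$. Moreover, a posterior sample $\beta^{(1)}$ satisfies $|\beta^{(0)\top}\beta^{(1)}|/p\to\mathbb E\beta_*^2-m$ in probability.*

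### 3.2 Response to small blocks of data

Fix $L\ge1$. Split $\{1,\dots,n\}$ into blocks $B_1,\dots,B_L$ of size $\lfloor qp\rfloor$ and a remainder $S_0$. Let $B_{L+1},\dots,B_{2L}$ index further blocks of the same size, drawn from the same $\beta^{(0)}$. Write $\widehat\beta_S$ for the posterior mean given the samples in $S$, and put
$$\zeta_l=\widehat\beta_{S_0\cup B_l}-\widehat\beta_{S_0},\qquad \tau=\sqrt{s'}\,v_s .$$

**Proposition 3.4 (Decoupling of block responses).** *Let $\alpha$ be regular. Let $p\to\infty$ and then $q\to0$. For each coordinate $i$,*
$$\Big(\widehat\beta_{S_0,i},\frac{\zeta_{1,i}}{\sqrt q},\dots,\frac{\zeta_{2L,i}}{\sqrt q}\Big)\longrightarrow\big(f_s(Y_s),\tau G_1,\dots,\tau G_{2L}\big)$$
*in distribution and in all moments, where the $G_l$ are i.i.d. standard Gaussian and independent of $Y_s$. In addition,*
$$\frac1q\,\mathbb E\Big(\widehat\beta_i-\widehat\beta_{S_0,i}-\sum_{l\le L}\zeta_{l,i}\Big)^2\to0 .$$

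Although all blocks carry information about the same signal, their effects are asymptotically independent and additive. This is where the condition $\kappa<1$ enters. All proofs are given in the Supplementary Material.

## 4 Asymptotic Evaluation of the Optimal Trade-off

Throughout this section, Setting D holds and $\alpha$ is regular.

### 4.1 Optimal trade-off under OnAveKL

**Theorem 4.1 (Bounds at finite budgets).** *Let $q\in(0,\alpha)$ be such that $\alpha-q$ is regular. For every $\varepsilon\ge0$,*
$$\Delta(\varepsilon)\ge\frac{m^2}{E(\alpha-q)\,(2\varepsilon+1/q)}, \tag{1}$$
*where $E(\alpha-q)$ is the Bayes generalization error at ratio $\alpha-q$. Conversely, $\Delta(\varepsilon)\le m/k$ for every integer $k\ge1$ with $km/\sigma^2<\varepsilon$.*

The bound (1) applies to both perturbations of the LASSO under either criterion. It also applies to every mechanism satisfying $\varepsilon$-zero-concentrated differential privacy, since such a mechanism has $\mathrm{OnAveKL}\le\varepsilon$.

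To attain the constant in (1), we use the following mechanism $M^{[k]}$.

1. Delete each sample independently with probability $k^{-2}$.
2. Draw $k$ independent samples from the posterior given the remaining data.
3. Release their average plus $\mathcal N(0,k^{-4/3}I_p)$.

**Theorem 4.2 (Sharp constant under OnAveKL).** *As $k\to\infty$, the mechanism $M^{[k]}$ satisfies*
$$\limsup_{p\to\infty}\delta(M^{[k]})\le\frac mk+O(k^{-4/3}),\qquad \limsup_{p\to\infty}\mathrm{OnAveKL}\le\frac{km}{2E}+O(k^{2/3}).$$
*Consequently, as $\varepsilon\to\infty$,*
$$\Delta(\varepsilon)=\frac{K}{\varepsilon}\big(1+O(\varepsilon^{-1/3})\big),\qquad K=\frac{m^2}{2E}.$$

The deletion step reduces the cost of replacing a sample to the cost of adding one, up to an additive term $2\log k$. Releasing only the noisy average conceals the spread of the posterior samples. The parameter $\kappa$ does not appear in the result.

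### 4.2 Optimal trade-off under cwOnAveKL

**Theorem 4.3 (Sharp constant under cwOnAveKL).** *As $\varepsilon\to\infty$,*
$$\varepsilon\,\Delta^{\rm cw}(\varepsilon)\to K^{\rm cw}=\frac{m^2}{E(1-\kappa)} .$$

The constant is approached by perturbing each coordinate of the posterior mean with noise whose variance is approximately proportional to the posterior variance of that coordinate. The lower bound covers biased mechanisms and noise that is non-Gaussian or data-dependent.

### 4.3 Comparison of the optimal curves

The same argument gives the constant for output perturbation.

**Proposition 4.4.** *As $\varepsilon\to\infty$, $\;\varepsilon\,\Delta^{\rm out}(\varepsilon)\to K^{\rm out}=\mathbb Ev_s^2/(E(1-\kappa))$.*

The possible improvement over output perturbation therefore splits into two factors:
$$\frac{K^{\rm out}}{K^{\rm cw}}=\frac{\mathbb Ev_s^2}{(\mathbb Ev_s)^2},\qquad \frac{K^{\rm cw}}{K}=\frac2{1-\kappa}.$$
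The first measures how unevenly the posterior uncertainty is spread over the coordinates. The second requires dependence between coordinates, which cwOnAveKL cannot detect. In particular, for mechanisms that are asymptotically optimal under OnAveKL, cwOnAveKL overstates the leakage by a factor of at least $2/(1-\kappa)-o(1)$.

**Corollary 4.5 (Role of sparsity).** *Let $\pi=(1-\rho)\delta_0+\rho\,\mathcal N(0,1)$ with $0<\rho\le1$, and fix any $\alpha>\rho$. Then $\alpha$ is regular for all small $\sigma$. As $\sigma\to0$, we have $\kappa\to\rho/\alpha$ and*
$$\frac{K^{\rm out}}{\sigma^2}\to\frac{\rho}{(\alpha-\rho)^2},\qquad \frac{K^{\rm cw}}{\sigma^2}\to\frac{\rho^2}{(\alpha-\rho)^2},\qquad \frac{K}{\sigma^2}\to\frac{\rho^2}{2\alpha(\alpha-\rho)} .$$

Sakata and Tanzawa mostly use $\alpha=0.5$ and $\rho=0.1$. For these values and vanishing noise, the best output perturbation loses a factor $10$ under cwOnAveKL and a factor $25$ under OnAveKL. The limiting ratio $K^{\rm cw}/K$ is unbounded as $\alpha\downarrow\rho$.

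## 5 Conclusion

We found the exact rate, including the constant, at which the Bayes error can be approached as the leakage budget grows. Sparsity reduces this constant by more than isotropic output perturbation can exploit. The dependence on AMP stability is unavoidable under the component-wise criterion, but disappears under the joint one.

Our constants are sharp only as $\varepsilon\to\infty$. At a fixed budget, Theorem 4.1 gives bounds but not the exact curve. We also leave open the behavior at non-regular ratios and the constants attainable in polynomial time.

---

# Supplementary Material

## S.1 Preliminaries

We write $\langle a,b\rangle=a^\top b/p$ and $\|a\|^2=\langle a,a\rangle$, and keep $\|\cdot\|_2$ for the Euclidean norm. The symbol $\approx$ means that the difference tends to zero in probability. We denote the $\mathcal N(0,\sigma^2)$ density by $\phi_\sigma$.

By Jensen's inequality, the entries of $\beta^{(0)}$, of $\xi$, and of their conditional expectations have bounded moments of all orders. For polynomials in these entries and their normalized inner products, convergence in probability therefore implies convergence of moments. We use this without further comment.

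**Proof of Lemma 3.2.** Let $A(t)=t(\sigma^2+\mathbb Ev_t)$. This function is $C^1$, and $2t\Phi_\alpha'(t)=A(t)-\alpha$. Since $\Phi_\alpha$ diverges at $0$ and $\infty$, minimizers exist. Each satisfies $A(s)=\alpha$ and $A'(s)=E(1-\kappa)\ge0$.

The variables $\alpha$ and $t$ interact only through $-\frac\alpha2\log t$. Hence minimizers are nondecreasing in $\alpha$, and are unique outside a countable set. By Sard's theorem, the critical values of $A$ form a null set. Thus almost every $\alpha$ is regular.

If $\alpha$ is regular, compactness shows that all minimizers for nearby ratios lie near $s$. The inverse function theorem applied to $A$ gives the remaining claims. ∎

Below, index sets $S$ are deterministic and $|S|/p$ tends to a regular ratio, with associated parameters $s_S,m_S,E_S$. Let $b_S=\beta^{(0)}-\widehat\beta_S$, and let $C_S$ be the posterior covariance.

By Theorem 3.3, both the absolute value and the mean of $\langle\beta^{(0)},\beta^{(1)}\rangle$ tend to $\mathbb E\beta_*^2-m_S$. Hence this overlap converges in $L^2$. Its conditional expectations $\langle\beta^{(0)},\widehat\beta_S\rangle$ and $\|\widehat\beta_S\|^2$ have the same limit. Expanding the inner products gives
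$$\|b_S\|^2\approx m_S,\qquad p^{-2}\,\mathbb E\|C_S\|_F^2=\mathbb E\langle b_S,\beta^{(1)}-\widehat\beta_S\rangle^2\to0. \tag{S1}$$

Suppose that $a$ is independent of $\beta^{(0)}$ given $\mathcal D_S$ and that $\|a\|$ is tight. Given $(\mathcal D_S,a)$, the variable $\langle a,b_S\rangle$ is centered with variance at most $\|a\|^2\|C_S\|_F/p$. Therefore
$$\langle a,b_S\rangle\approx0,\qquad\text{and hence}\quad \langle b_S,b_T\rangle\approx m_T\quad\text{for }S\subset T. \tag{S2}$$
Orthogonality of martingale increments also gives
$$\mathbb E\|\widehat\beta_S-\widehat\beta_{S\setminus\mu}\|^2=\mathrm{mmse}_{|S|-1}-\mathrm{mmse}_{|S|}\to0 . \tag{S3}$$

The next lemma is a form of the argument of Diaconis and Freedman (1984).

**Lemma S.1.** *Let $h_1,\dots,h_k$ be random vectors in $\mathbb R^p$, with $k$ fixed, and let $h'$ be a conditionally independent copy given a $\sigma$-field $\mathcal F$. Suppose that $\langle h_l,h_{l'}\rangle\approx\Sigma_{ll'}$ and $\langle h_l,h'_{l'}\rangle\approx0$, where $\Sigma\succeq0$ is tight and $\mathcal F$-measurable. Let $x\sim\mathcal N(0,I_p/p)$ be independent of these objects. Then the bounded-Lipschitz distance between $\mathcal N(0,\Sigma)$ and the law of $(x^\top h_l)_l$ given $(\mathcal F,x)$ tends to zero in probability.*

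**Proof.** Let $\varphi(t)$ be the conditional characteristic function, and put $h(t)=\sum_lt_lh_l$. Integrating over $x$ first,
$$\mathbb E\big|\varphi(t)-e^{-t^\top\Sigma t/2}\big|^2=\mathbb E\Big[e^{-\|h(t)-h'(t)\|^2/2}-2e^{-(\|h(t)\|^2+t^\top\Sigma t)/2}+e^{-t^\top\Sigma t}\Big]\to0 .$$
Convolve both laws with a Gaussian of small fixed variance. By Fourier inversion, the uniform distance between their densities tends to zero in probability. By tightness, so does their total variation distance. Now let the smoothing variance tend to zero. ∎

## S.2 Cavity analysis: proof of Proposition 3.4

**Step 1: removing a sample.** Put $g_S=\sigma^{-2}\mathbb E[\xi\mid\mathcal D_S]$, which is supported on $S$. Fix $\mu\in S$ and let $r=\xi_\mu+x_\mu^\top b_{S\setminus\mu}$. Let $P$ be the law of $x_\mu^\top b_{S\setminus\mu}$ given $(\mathcal D_{S\setminus\mu},x_\mu)$. By (S1) and Lemma S.1, $P$ approaches $\mathcal N(0,m_S)$. Bayes' rule gives
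$$g_{S,\mu}=\frac{\int(r-u)\phi_\sigma(r-u)P(du)}{\sigma^2\int\phi_\sigma(r-u)P(du)}\approx\frac{\xi_\mu+x_\mu^\top b_{S\setminus\mu}}{E_S}.$$

For $\nu\ne\mu$, (S3) allows us to replace $b_{S\setminus\mu}$ by $b_{S\setminus\{\mu,\nu\}}$, because both are independent of $x_\mu$. After this replacement, the approximations to $g_{S,\mu}g_{T,\mu}$ and $g_{S,\nu}g_{T,\nu}$, for $\mu,\nu\in S\cap T$, are independent given $\beta^{(0)}$ and the other samples. Their common conditional mean is $\approx(\sigma^2+\langle b_S,b_T\rangle)/(E_SE_T)$. The same reasoning applies to $g_{S,\mu}\xi_\mu$. Taking second moments of the averages over $\mu$ yields
$$\langle g_S,g_T\rangle\approx\frac{|S\cap T|}{p}\cdot\frac{\sigma^2+\langle b_S,b_T\rangle}{E_SE_T},\qquad \langle g_S,\xi\rangle\approx\sigma^2s_S . \tag{S4}$$
In particular, (S2) gives $\langle g_S,g_T\rangle\approx s_S$ for $S\subset T$.

**Step 2: removing a coordinate.** Write $\beta_i=\beta_i^{(0)}$, let $X_i$ be the $i$th column of the design, and put $\xi'=\xi+\beta_iX_i$. Delete this column and multiply the data by $\sqrt{p/(p-1)}$.

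Given $\beta_i$, the result is an instance of Setting D in dimension $p-1$, except that its noise variance is $(p\sigma^2+\beta_i^2)/(p-1)$. Changing this variance to $\sigma^2$ costs an expected KL divergence of $O(1/p)$. Up to $o(1)$ in total variation, it is thus an exact instance that is independent of $\beta_i$. Let $g_S^c$ denote its vectors from Step 1.

Gaussian conditioning gives
$$X_i=\frac{\beta_i}{p\sigma^2+\beta_i^2}\,\xi'+\frac{\sigma}{\sqrt{p\sigma^2+\beta_i^2}}\,\omega,$$
where $\omega$ is standard Gaussian and independent of $\beta_i$ and of the reduced instance. The statistic $\widetilde Y_S=X_i^\top g^c_S$ is a function of $\mathcal D_S$. By (S4),
$$\widetilde Y_S\approx s_S\beta_i+\omega^\top g_S^c/\sqrt p . \tag{S5}$$

Hence $(\beta_i,\widetilde Y_S)$ converges in law to $(\beta_*,Y_{s_S})$. For bounded continuous $F$,
$$\mathbb E\big(\widehat\beta_{S,i}-F(\widetilde Y_S)\big)^2=\mathbb E\big(\beta_i-F(\widetilde Y_S)\big)^2-\mathrm{mmse}_{|S|}\to\mathbb E\big(f_{s_S}(Y_{s_S})-F(Y_{s_S})\big)^2 .$$
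Taking $F$ to be truncations of $f_{s_S}$ shows that
$$\widehat\beta_{S,i}\approx f_{s_S}(\widetilde Y_S). \tag{S6}$$

**Step 3: the correlation between two blocks.** Let $\alpha_0=\alpha-Lq$, and let $s_j,m_j,E_j$ be the parameters at $\alpha_0+jq$. These ratios are regular for small $q$. Abbreviate $g_0=g_{S_0}$ and $g_l=g_{S_0\cup B_l}$, and put
$$u=\langle\zeta_1,\zeta_2\rangle,\qquad c=\langle g_1-g_0,\,g_2-g_0\rangle .$$
By (S2), $\langle b_{S_0\cup B_1},b_{S_0\cup B_2}\rangle\approx2m_1-m_0+u$. Then (S4) gives
$$c\approx\frac{\alpha_0}{E_1^2}\Big(u-\frac{(E_0-E_1)^2}{E_0}\Big),\qquad \|g_l-g_0\|^2\approx s_1-s_0,\qquad\langle g_0,g_l-g_0\rangle\approx0 . \tag{S7}$$

Pass to a subsequence along which the Gram matrix of the $g_l^c$ converges in law. By (S5), the statistics $\widetilde Y_{S_0}$ and $\widetilde Y_{S_0\cup B_l}$ converge jointly to
$$Y_{s_0}\qquad\text{and}\qquad Y^{(l)}=Y_{s_0}+(s_1-s_0)\beta_*+\sqrt{s_1-s_0}\,G_l .$$
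The vector $(G_l)$ is independent of $(\beta_*,Y_{s_0})$. Given the limiting Gram matrix, it is centered Gaussian with unit variances. Each of its correlations is distributed as the limit of $c/(s_1-s_0)$ in dimension $p-1$.

The filtering equation for the scalar channel is $df_t(Y_t)=v_t\,(dZ_t+(\beta_*-f_t(Y_t))\,dt)$. Since $v_t$ is continuous in every $L^r$, the Burkholder–Davis–Gundy inequality gives, as $q\to0$,
$$f_{s_1}(Y^{(l)})-f_{s_0}(Y_{s_0})=\sqrt{s_1-s_0}\,\big(v_{s_0}G_l+o(1)\big)\quad\text{in every }L^r. \tag{S8}$$
The size of the error does not depend on the subsequence. By (S6), the left side is the limit of $\zeta_{l,i}$.

Let $\bar u(q)<\infty$ be the supremum of $\limsup\mathbb Eu$ over all sequences of dimensions and set sizes with limiting ratios $\alpha_0$ and $q$. The reduced instances form such a sequence. Since $\mathbb Eu=\mathbb E\zeta_{1,i}\zeta_{2,i}$, (S7) and (S8) give
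$$\bar u(q)\le\frac{\alpha_0\,\mathbb Ev_{s_0}^2}{E_1^2}\,\bar u(q)+o(q).$$
The coefficient tends to $\kappa<1$, so $\bar u(q)\le o(q)$.

For the other direction, (S2) gives
$$0\le\|\widehat\beta_{S_0\cup B_1\cup B_2}-\widehat\beta_{S_0}-\zeta_1-\zeta_2\|^2\approx2u+(2m_1-m_0-m_2).$$
The last bracket is $o(q)$ because $m$ is $C^1$. Thus $\limsup_p\mathbb E|u|=o(q)$, and (S7) gives the same bound for $c$. The correlations of the $G_l$ therefore vanish as $q\to0$. Since $s_1-s_0=qs'+o(q)$, (S8) proves the first claim.

By orthogonality, the mean square in the second claim equals
$$(m_0-m)-L(m_0-m_1)+L(L-1)\,\mathbb Eu+o(1)$$
as $p\to\infty$. Its upper limit is $o(q)$. ∎

## S.3 Bounds for OnAveKL

### S.3.1 Proof of Theorem 4.1

**Lower bound.** Let $M$ have $\mathrm{OnAveKL}\le\varepsilon$ and $\delta(M)<\infty$. Put $\varepsilon_\mu=\mathbb E\,\mathrm{KL}(M(\mathcal D)\|M(\mathcal D'_\mu))$. Let $B$ contain the $\lfloor qp\rfloor$ indices with the smallest $\varepsilon_\mu$, so that $\sum_{\mu\in B}\varepsilon_\mu\le qp\varepsilon$. Let $S_0$ be its complement and write $b=b_{S_0}$. For $\mu\in B$, define
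$$r_\mu=y_\mu-x_\mu^\top\widehat\beta_{S_0},\qquad z_\mu=x_\mu-\frac{r_\mu\,b}{p(\sigma^2+\|b\|^2)},\qquad a_\mu=\frac{r_\mu}{\|r\|_2}.$$
Given $(\beta^{(0)},\mathcal D_{S_0},r)$, the $z_\mu$ are independent centered Gaussian vectors with covariance at most $I_p/p$. The vector $a$ is uniform on the unit sphere.

Let $\mathcal H_\mu$ be generated by $(\beta^{(0)},\mathcal D_{\setminus\mu},r_\mu)$, and put $e_\mu=\mathbb E[z_\mu\mid W,\mathcal H_\mu]$. Then
$$\varepsilon_\mu\ge I(W;d_\mu\mid\beta^{(0)},\mathcal D_{\setminus\mu})\ge I(W;z_\mu\mid\mathcal H_\mu)\ge\frac p2\,\mathbb E\|e_\mu\|_2^2 .$$
The first step is convexity of KL in its second argument, and the second is the chain rule. The third is the Donsker–Varadhan inequality with a linear test function. Hence $\sum_{\mu\in B}\mathbb E\|e_\mu\|_2^2\le2q\varepsilon$.

Define
$$T=\sqrt p\sum_{\mu\in B}a_\mu z_\mu,\qquad \bar T=\sqrt p\sum_{\mu\in B}a_\mu e_\mu .$$
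We have $\mathbb E\|T\|^2\le1$, and Cauchy–Schwarz gives $\mathbb E\|\bar T\|^2\le2q\varepsilon$. The vector $a$ and the $z_\nu$ with $\nu\ne\mu$ are $\mathcal H_\mu$-measurable. It follows that $\mathbb E\langle T,\bar T\rangle=\sum_\mu\mathbb E\,a_\mu^2\|e_\mu\|_2^2\ge0$. Therefore
$$\mathbb E\|T-\bar T\|^2\le1+2q\varepsilon,\qquad \mathbb E\langle W,T-\bar T\rangle=0, \tag{S9}$$
where the identity follows from the definition of $e_\mu$.

We next compute the correlations with $\widehat\beta$. Since $\mathbb E[e_\mu\mid\mathcal H_\mu]=0$, we may subtract the leave-one-out mean $\widehat\beta_{\setminus\mu}$ in the $\mu$th term of $\mathbb E\langle\widehat\beta,\bar T\rangle$. This gives
$$\big(\mathbb E\langle\widehat\beta,\bar T\rangle\big)^2\le2q\varepsilon\sum_{\mu\in B}\mathbb E\,a_\mu^2\|\widehat\beta-\widehat\beta_{\setminus\mu}\|^2\to0 .$$
Here we used (S3) and $\mathbb Ea_\mu^4=O(p^{-2})$.

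Also, $\mathbb E\langle\beta^{(0)},T\rangle=0$, and $\sum_\mu a_\mu x_\mu$ is a function of $\mathcal D$ and so is uncorrelated with $\beta^{(0)}-\widehat\beta$. By (S1) and (S2),
$$\mathbb E\langle\widehat\beta,T\rangle=\mathbb E\Big[\frac{\|r\|}{\sigma^2+\|b\|^2}\,\langle\beta^{(0)}-\widehat\beta,b\rangle\Big]\to m\sqrt{\frac q{E(\alpha-q)}} .$$
Combining these limits with (S9),
$$m\sqrt{\frac q{E(\alpha-q)}}+o(1)=\mathbb E\langle\widehat\beta-W,T-\bar T\rangle\le\sqrt{\delta(M)(1+2q\varepsilon)} .$$
The error term is uniform in $M$, which proves (1).

**Upper bound.** We follow the calculation of Wang et al. (2016). For one posterior sample $\beta^{(1)}$, the log-normalizers under $\mathcal D$ and $\mathcal D'_\mu$ cancel in expectation. Hence
$$\mathrm{OnAveKL}=\frac{\mathbb E(y'_\mu-x_\mu'^\top\beta^{(1)})^2-\mathbb E(y_\mu-x_\mu^\top\beta^{(1)})^2}{2\sigma^2}=\frac{(\sigma^2+2\,\mathrm{mmse}_n)-\sigma^2}{2\sigma^2}.$$
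By additivity and data processing, the average of $k$ posterior samples leaks at most $k\,\mathrm{mmse}_n/\sigma^2$. Its excess error is $\mathrm{mmse}_n/k$. ∎

### S.3.2 Proof of Theorem 4.2

Fix a large $k$. The ratio $\bar\alpha=(1-k^{-2})\alpha$ is regular, with parameters $\bar m=m+O(k^{-2})$ and $\bar E=\sigma^2+\bar m$. The estimation error of $M^{[k]}$ tends to $\bar m(1+1/k)+k^{-4/3}$. This proves the bound on $\delta$.

**Step 1: from replacing a sample to adding one.** Let $M^\circ$ be the mechanism without deletion. Let $P_\mu$ be the output law of $M^{[k]}$ conditional on deleting sample $\mu$. Since $M^{[k]}(\mathcal D'_\mu)\ge k^{-2}P_\mu$,
$$\mathrm{KL}\big(M^{[k]}(\mathcal D)\|M^{[k]}(\mathcal D'_\mu)\big)\le\mathrm{KL}\big(M^{[k]}(\mathcal D)\|P_\mu\big)+2\log k .$$
By joint convexity, the expectation of the first term on the right is at most $\mathbb E\lambda_J$. Here $J\sim\mathrm{Bin}(n-1,1-k^{-2})$, and
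$$\lambda_j=\mathbb E\,\mathrm{KL}\big(M^\circ(\mathcal D_{[j+1]})\,\|\,M^\circ(\mathcal D_{[j]})\big),\qquad [j]=\{1,\dots,j\}.$$
It suffices to show that $\lambda_j$ is bounded uniformly in $j$ and $p$, and to bound its limit points when $j/p\to\bar\alpha$.

From now on, $\mathcal D$ has $j$ samples and $(x,y)$ is one further sample. Draw $\beta^{(1)},\dots,\beta^{(k)}$ independently from the posterior given $\mathcal D$, and let $W$ be their noisy average. All expectations refer to this law. Drawing them from the posterior given $(\mathcal D,x,y)$ instead multiplies the law by
$$\Lambda=\prod_{l=1}^k\frac{\phi_\sigma(y-x^\top\beta^{(l)})}{\mathbb E[\phi_\sigma(y-x^\top\beta^{(1)})\mid\mathcal D,x,y]} .$$

**Step 2: weak side information.** We use a standard perturbation device (Montanari, 2008; El Alaoui and Montanari, 2022). Let $\Theta\in\mathbb R^{kp}$ collect the $k$ posterior samples. Let $\Xi_t=\sqrt t\,\Theta+\mathcal N(0,I_{kp})$ and $\Gamma_t=\mathrm{Cov}(\Theta\mid\mathcal D,W,\Xi_t)$. The identity $\frac d{dt}\mathbb E\,\mathrm{tr}\,\Gamma_t=-\mathbb E\|\Gamma_t\|_F^2$ provides some $t\le p^{-1/2}$ with
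$$\mathbb E\|\Gamma_t\|_F^2=O(p^{3/2}). \tag{S10}$$
Put $U=(W,\Xi_t)$ and $\ell=\mathbb E[\Lambda\mid U,\mathcal D,x,y]$. By data processing, $\lambda_j\le\mathbb E\,\ell\log\ell$.

Jensen's inequality, applied to the denominator of $\Lambda$, gives
$$\log\ell\le R:=\frac k{2\sigma^2}\,\mathbb E\big[(y-x^\top\beta^{(1)})^2\mid\mathcal D,x,y\big].$$
Since $\mathbb E[\ell\mid\mathcal D,x,y]=1$, we have $\mathbb E\,\ell\log_+^2\ell\le\mathbb ER^2$, which is bounded uniformly in $j$ and $p$. Thus $\lambda_j$ is bounded and $\ell\log\ell$ is uniformly integrable.

**Step 3: the Gaussian limit.** Define
$$\nu_l=\mathbb E[\beta^{(l)}\mid U,\mathcal D]-\widehat\beta,\qquad h_l=\beta^{(l)}-\widehat\beta-\nu_l,\qquad Q_{ll'}=\langle\nu_l,\nu_{l'}\rangle,$$
and put $\gamma_l=x^\top\nu_l$ and $r=y-x^\top\widehat\beta$.

By (S1), the Gram matrix of the vectors $\beta^{(l)}-\widehat\beta$ tends to $\bar mI_k$. By (S10), each $h_l$ has vanishing inner product with each $\nu_{l'}$ and with a conditionally independent copy of $h_{l'}$. Hence the Gram matrix of the $h_l$ is $\approx\bar mI_k-Q$, and so is its conditional expectation $\Sigma$ given $(U,\mathcal D)$.

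Pass to a subsequence along which $Q$ converges in law. In the limit, $0\preceq Q\preceq\bar mI_k$. By (S2), $\langle\nu_l,\beta^{(0)}-\widehat\beta\rangle\approx0$. Given $Q$, the limits of $\gamma$ and $r$ are therefore independent, with laws $\mathcal N(0,Q)$ and $\mathcal N(0,\bar E)$. Applying Lemma S.1 to the numerator and denominator of $\ell$, we find that $\ell$ converges in law to
$$\mathbb E_{h\sim\mathcal N(0,\bar mI_k-Q)}\prod_{l=1}^k\frac{\phi_\sigma(r-\gamma_l-h_l)}{\phi_{\sqrt{\bar E}}(r)} .$$

By Gaussian conditioning, this is the density at $\gamma$ of $\mathcal N(rQ\mathbf 1/\bar E,\;Q-Q^2/\bar E)$ relative to $\mathcal N(0,Q)$. The KL divergence between these two laws is
$$\frac{r^2\,\mathbf 1^\top Q\mathbf 1}{2\bar E^2}-\frac12\log\det\Big(I_k-\frac Q{\bar E}\Big)-\frac{\mathrm{tr}\,Q}{2\bar E}.$$
We use $Q\preceq\bar mI_k$, and $-\log(1-z/\bar E)\le z/\sigma^2$ for $0\le z\le\bar m$. By uniform integrability and symmetry among the $k$ samples,
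$$\lambda_j\le\frac{k\bar m}{2\bar E}+\frac{k\,\mathbb EQ_{11}}{2\sigma^2}+o(1). \tag{S11}$$

**Step 4: the average reveals little about one posterior sample.** The Gaussian channel bound gives $I(\Theta;W\mid\mathcal D)\le\frac12p\,\mathrm{mmse}_j\,k^{1/3}$ and $I(\Theta;\Xi_t\mid\mathcal D,W)=o(p)$. The $k$ samples are conditionally independent and play symmetric roles. Hence
$$I(\beta^{(1)};U\mid\mathcal D)\le\frac1kI(\Theta;U\mid\mathcal D)\le\frac{p\,\bar m}{2k^{2/3}}+o(p).$$

The pair $(\beta^{(1)},\mathcal D)$ has the law of $(\beta^{(0)},\mathcal D)$. Generate $\lfloor k^{-1/3}p\rfloor$ fresh samples $\mathcal D^+$ with coefficient vector $\beta^{(1)}$. The chain rule gives
$$I(\beta^{(1)};\mathcal D^+\mid\mathcal D)\le I(\beta^{(1)};U\mid\mathcal D)+I(\beta^{(1)};\mathcal D^+\mid\mathcal D,U).$$

Near $\alpha$, the derivative of $\min\Phi_\alpha$ is $\frac12\log(E/\sigma^2)$, which decreases with the ratio. By Theorem 3.3, the left side is therefore at least
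$$\frac{p}{2k^{1/3}}\log\frac{E(\bar\alpha+k^{-1/3})}{\sigma^2}-o(p).$$
The error in predicting a response of $\mathcal D^+$ from $(\mathcal D,U)$ and its predictor is $\sigma^2+\mathrm{mmse}_j-\mathbb EQ_{11}$. By subadditivity and the Gaussian bound on entropy, the last mutual information is at most
$$\frac{p}{2k^{1/3}}\log\frac{\bar E-\mathbb EQ_{11}}{\sigma^2}+o(p).$$
Combining the three bounds gives
$$\bar E-\mathbb EQ_{11}\ge E(\bar\alpha+k^{-1/3})\,e^{-\bar mk^{-1/3}}-o(1).$$
Thus $\limsup\mathbb EQ_{11}=O(k^{-1/3})$. With (S11) and Step 1, this proves the leakage bound.

Finally, choose an integer $k=(2E\varepsilon/m)(1-O(\varepsilon^{-1/3}))$ for which this bound is less than $\varepsilon$. This gives the upper bound on $\Delta(\varepsilon)$. The matching lower bound is (1) with $q=\varepsilon^{-1/2}$. ∎

## S.4 Bounds for cwOnAveKL

By Lemma 3.2, $K^{\rm cw}=(\mathbb E\tau)^2$ and $K^{\rm out}=\mathbb E\tau^2$. The derivative of $f_s$ is the posterior variance, which is positive. Hence $\tau$ is a positive continuous function of $f_s(Y_s)$ on the open interval $f_s(\mathbb R)$. In scalar expectations, a weight function $w$ is evaluated at $f_s(Y_s)$.

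### S.4.1 Lower bound in Theorem 4.3

Suppose that $\liminf_{\varepsilon\to\infty}\varepsilon\liminf_p\Delta_p^{\rm cw}(\varepsilon)<K_0<\infty$. We show that $\mathbb E\tau\le\sqrt{K_0}$.

Fix $\eta\in(0,1)$ and $L\ge1$, and put $q=\eta/\varepsilon$. Choose a sequence with $\varepsilon\to\infty$ and mechanisms satisfying $\mathrm{cwOnAveKL}\le\varepsilon$ and $\delta(M)\le K_0/\varepsilon$. We let $p$ grow fast enough that Proposition 3.4 holds along this sequence.

Form the blocks $B_1,\dots,B_L$ from the samples with the smallest component-wise leakage. Let $\mathcal D^{(l)}$ be $\mathcal D$ with $B_l$ replaced by $B_{L+l}$. Let $i$ be an independent uniform coordinate.

**Step 1: leakage of a block.** Write $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. The inequality $(a-b)\log(a/b)\ge4(\sqrt a-\sqrt b)^2$ and the exchangeability of $\mathcal D$ and $\mathcal D'_\mu$ give
$$\mathbb EH^2\big(M_i(\mathcal D),M_i(\mathcal D'_\mu)\big)\le\tfrac12\,\mathbb E\,\mathrm{KL}\big(M_i(\mathcal D)\|M_i(\mathcal D'_\mu)\big).$$

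Condition on $\beta^{(0)}$ and the samples outside $B_l$. Apply the Efron–Stein inequality to $\sqrt{M_i(\mathcal D)(A)}$ for each cell $A$ of a finite partition of $\mathbb R$. Summing over cells and refining the partition gives
$$H_l^2:=\mathbb EH^2\big(M_i(\mathcal D),M_i(\mathcal D^{(l)})\big)\le\sum_{\mu\in B_l}\mathbb EH^2\big(M_i(\mathcal D),M_i(\mathcal D'_\mu)\big).$$
By the choice of blocks,
$$\frac1L\sum_{l\le L}H_l^2\le\frac{q\varepsilon}2=\frac\eta2 . \tag{S12}$$

**Step 2: an antisymmetric test function.** Put $\gamma_l=\zeta_{l,i}/\sqrt q$ and
$$N=\sqrt\varepsilon\Big(W_i-\widehat\beta_{S_0,i}-\sum_{l\le L}\zeta_{l,i}\Big).$$
The second claim of Proposition 3.4 gives $\limsup\mathbb EN^2\le K_0$.

Fix $R>0$ and let $\chi(z)=R\tanh(z/R)$. Fix a bounded continuous $w\ge0$ with $w\tau\le1$. Define
$$F_l=w(\widehat\beta_{S_0,i})\,\chi(N+\sqrt\eta\,\gamma_l)\,(\gamma_l-\gamma_{L+l}).$$
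As a function of $W_i$ and the data, $N+\sqrt\eta\,\gamma_l$ involves neither $B_l$ nor $B_{L+l}$. Exchanging these two blocks therefore changes the sign of $F_l$. It also exchanges $P=M_i(\mathcal D)$ and $P'=M_i(\mathcal D^{(l)})$. By Cauchy–Schwarz,
$$\mathbb EF_l=\frac12\,\mathbb E\!\int F_l\,d(P-P')\le\frac{H_l}2\Big(2\,\mathbb E\!\int F_l^2\,d(P+P')\Big)^{1/2}=H_l\,(\mathbb EF_l^2)^{1/2}.$$
Averaging and using (S12),
$$\frac1L\sum_l\mathbb EF_l\le\Big(\frac\eta2\cdot\frac1L\sum_l\mathbb EF_l^2\Big)^{1/2}. \tag{S13}$$

**Step 3: passing to the limit.** Since $N$ is tight, we may assume that it converges jointly with the variables in Proposition 3.4. The functions $w$ and $\chi$ are bounded, so (S13) passes to the limit, with $\gamma_l=\tau G_l$ and $\mathbb EN^2\le K_0$. The limit $N$ may depend on the $G_l$ in any way.

The averages over $l\le L$ of
$$G_l-G_{L+l},\qquad G_l(G_l-G_{L+l}),\qquad (G_l-G_{L+l})^2$$
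are within $O(L^{-1/2})$ of $0$, $1$ and $2$, respectively, in root mean square. Expanding $\chi$ around $N$ and dividing (S13) by $\sqrt\eta$ gives
$$\mathbb E[w\tau^2\chi'(N)]-C\big(\sqrt\eta+(\eta L)^{-1/2}\big)\le\Big(\mathbb E[w^2\tau^2\chi(N)^2]+C\big(\sqrt\eta+L^{-1/2}\big)\Big)^{1/2}.$$
Here $C$ depends only on $w$, $R$ and the law of $\tau$.

Since $|\chi(z)|\le|z|$ and $w\tau\le1$, the expectation on the right is at most $K_0$. Since $\chi'(z)\ge1-|z|/R$, the expectation on the left is at least $\mathbb E[w\tau^2]-\sqrt{K_0\,\mathbb E\tau^2}/R$. The resulting inequality no longer involves $N$.

Let $L\to\infty$, then $\eta\to0$, and then $R\to\infty$. We obtain $\mathbb E[w\tau^2]\le\sqrt{K_0}$. Finally, let $w$ increase to $1/\tau$ through continuous functions with compact support in $f_s(\mathbb R)$. This gives $\mathbb E\tau\le\sqrt{K_0}$. ∎

### S.4.2 Upper bound in Theorem 4.3

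Let $w$ be Lipschitz and bounded above and below by positive constants, and let $\psi'=\sqrt w$. Using the first $j$ samples, release
$$W_i=\psi^{-1}\big(\psi(\widehat\beta_{[j],i})+\sqrt t\,G_i\big),$$
where the $G_i$ are independent standard Gaussians.

Samples $\mu>j$ leak nothing. For $\mu\le j$, the leakage is
$$\frac1{2t}\,\mathbb E\big\|\psi(\widehat\beta_{[j]}(\mathcal D))-\psi(\widehat\beta_{[j]}(\mathcal D'_\mu))\big\|_2^2\le\frac{V_j}t,\qquad V_j:=\mathbb E\big\|\psi(\widehat\beta_{[j]})-\psi(\widehat\beta_{[j-1]})\big\|_2^2 .$$
Indeed, half the squared difference has mean equal to the conditional variance given $(\beta^{(0)},\mathcal D_{\setminus\mu})$. This is at most the mean squared distance from the leave-one-out value.

We choose $j$ by averaging. Let $n_0=n-\lfloor qp\rfloor$, and consider the martingale $A_j=\widehat\beta_{[j],i}-\widehat\beta_{[n_0],i}$ for $n_0\le j\le n$. The mean value theorem gives
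$$\big(\psi(\widehat\beta_{[j],i})-\psi(\widehat\beta_{[j-1],i})\big)^2\le\Big(w(\widehat\beta_{[n_0],i})+\mathrm{Lip}(w)\max_{j'}|A_{j'}|\Big)(A_j-A_{j-1})^2 .$$
Summing over $j$ and applying the Hölder, Doob and Burkholder inequalities,
$$\frac1p\sum_{j=n_0+1}^nV_j\le\mathbb E\big[w(\widehat\beta_{[n_0],i})A_n^2\big]+C\,\mathbb E|A_n|^3 .$$
By Proposition 3.4 with $L=1$, the right side is $q(\mathbb E[w\tau^2]+o(1))$ as $p\to\infty$ and then $q\to0$. Hence some $j\in(n_0,n]$ has $V_j\le\mathbb E[w\tau^2]+o(1)$.

In the same limit, $\mathbb E\|\widehat\beta_{[j]}-\widehat\beta\|^2\to0$. Since $\psi$ and $\psi^{-1}$ are Lipschitz, every $t>\mathbb E[w\tau^2]/\varepsilon$ satisfies
$$\Delta^{\rm cw}(\varepsilon)\le\mathbb E\Big(\psi^{-1}\big(\psi(f_s(Y_s))+\sqrt t\,G\big)-f_s(Y_s)\Big)^2 . \tag{S14}$$
By dominated convergence, the right side is $t(\mathbb E[1/w]+o(1))$ as $t\to0$. Thus
$$\limsup_{\varepsilon\to\infty}\varepsilon\,\Delta^{\rm cw}(\varepsilon)\le\mathbb E[w\tau^2]\;\mathbb E[1/w].$$

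Clip $1/\tau$ to $[1/R,R]$, and approximate the result in probability by Lipschitz functions $w$ with values in that interval. Letting $R\to\infty$, both factors tend to $\mathbb E\tau$. ∎

### S.4.3 Proof of Proposition 4.4

For $w\equiv1$, the mechanism above is an output perturbation. The argument for (S14) then gives $\Delta^{\rm out}(\varepsilon)\le\mathbb E\tau^2/\varepsilon$.

Conversely, let $W=T(\mathcal D)+\mathcal N(0,tI_p)$ have leakage at most $\varepsilon$ and finite excess error $\delta$. Then $\mathbb E\|T-\widehat\beta\|^2=\delta-t$. Let $B_1$ contain the $\lfloor qp\rfloor$ samples with the least leakage, and let $\mathcal G$ be generated by $\beta^{(0)}$ and the other samples. The Efron–Stein inequality gives
$$\mathbb E\|T-\mathbb E[T\mid\mathcal G]\|^2\le qt\varepsilon .$$
Proposition 3.4 with $L=1$ gives
$$\mathbb E\|\widehat\beta-\mathbb E[\widehat\beta\mid\mathcal G]\|^2=\tfrac12\mathbb E\|\zeta_1-\zeta_2\|^2=q(\mathbb E\tau^2+o(1)).$$
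By the triangle and Cauchy–Schwarz inequalities,
$$\sqrt{q(\mathbb E\tau^2+o(1))}\le\sqrt{qt\varepsilon}+\sqrt{\delta-t}\le\sqrt{\delta(q\varepsilon+1)} .$$
Let $p\to\infty$, then $\varepsilon\to\infty$, and then $q\to0$. ∎

## S.5 Bernoulli-Gaussian prior: proof of Corollary 4.5

Let $\omega_t=\mathbb P(\beta_*\ne0\mid Y_t)$, which converges to $\mathbb I(\beta_*\ne0)$ in probability as $t\to\infty$. Then
$$tv_t=\omega_t\frac t{1+t}+\omega_t(1-\omega_t)\frac{tY_t^2}{(1+t)^2}.$$
The second term has mean square at most $\mathbb E[\mathbb I(\beta_*=0)\,\omega_t\,(Y_t^2/t)^2]$. This tends to zero, because $Y_t^2/t$ is chi-squared when $\beta_*=0$. Hence
$$t\,\mathbb Ev_t\to\rho,\qquad t^2\,\mathbb Ev_t^2\to\rho .$$

Up to a constant independent of $t$, $\Phi_\alpha(t)$ equals $I(t)-\frac\alpha2\log t+t\sigma^2/2$. Since $I(t)\le\log2+\frac\rho2\log(1+t)$ and $\alpha>\rho$, this expression tends to $-\infty$ at $t=\sigma^{-2}$ as $\sigma\to0$. It is bounded below on every bounded interval, uniformly in $\sigma$. Thus all minimizers tend to infinity.

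At every sufficiently large stationary point, $t^2\mathbb Ev_t^2/\alpha<1$, so that point is a strict local minimum. There can be only one such point, since two would have a local maximum between them. Hence $\alpha$ is regular for small $\sigma$.

Finally, $\kappa\to\rho/\alpha$, $sm\to\rho$, $sE=\alpha$, and $s\sigma^2=\alpha-sm\to\alpha-\rho$. Substituting these into the three constants proves the corollary. ∎

## References

- Barbier, J., Krzakala, F., Macris, N., Miolane, L., and Zdeborová, L. (2019). Optimal errors and phase transitions in high-dimensional generalized linear models. *PNAS* 116. arXiv:1708.03395.
- Bombari, S., Luo, J., Seroussi, I., and Mondelli, M. (2025). High-dimensional private linear regression with optimal rates. arXiv:2505.16329.
- Bun, M., Ullman, J., and Vadhan, S. (2014). Fingerprinting codes and the price of approximate differential privacy. *STOC*.
- Cai, T. T., Wang, Y., and Zhang, L. (2021). The cost of privacy. *Ann. Statist.* 49. arXiv:1902.04495.
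- Chakraborty, A., Luo, Y., and Barber, R. F. (2026). Stability and accuracy trade-offs in statistical estimation. arXiv:2601.11701.
- Chaudhuri, K., Monteleoni, C., and Sarwate, A. D. (2011). Differentially private empirical risk minimization. *JMLR* 12.
- Cheng, C., and Barber, R. F. (2026). Is memorization helpful or harmful? Prior information sets the threshold. arXiv:2602.09405.
- Cheng, C., Duchi, J., and Kuditipudi, R. (2022). Memorize to generalize: on the necessity of interpolation in high dimensional linear regression. *COLT*.
- Clarté, L., Vandenbroucque, A., Dalle, G., Loureiro, B., Krzakala, F., and Zdeborová, L. (2024). Analysis of bootstrap and subsampling in high-dimensional regularized regression. arXiv:2402.13622.
- Diaconis, P., and Freedman, D. (1984). Asymptotics of graphical projection pursuit. *Ann. Statist.* 12.
- Dwork, C., McSherry, F., Nissim, K., and Smith, A. (2006). Calibrating noise to sensitivity in private data analysis. *TCC*.
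- Dwork, C., Tankala, P., and Zhang, L. (2024). Differentially private learning beyond the classical dimensionality regime. arXiv:2411.13682.
- El Alaoui, A., and Montanari, A. (2022). An information-theoretic view of stochastic localization. *IEEE Trans. Inf. Theory* 68.
- Feldman, V., and Steinke, T. (2018). Calibrating noise to variance in adaptive data analysis. *COLT*.
- Guo, D., and Verdú, S. (2005). Randomly spread CDMA: asymptotics via statistical physics. *IEEE Trans. Inf. Theory* 51.
- Guo, D., Wu, Y., Shamai, S., and Verdú, S. (2011). Estimation in Gaussian noise: properties of the minimum mean-square error. *IEEE Trans. Inf. Theory* 57.
- Kasiviswanathan, S. P., Lee, H. K., Nissim, K., Raskhodnikova, S., and Smith, A. (2011). What can we learn privately? *SIAM J. Comput.* 40.
- Montanari, A. (2008). Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.* 19.
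- Reeves, G., and Pfister, H. D. (2019). The replica-symmetric prediction for random linear estimation with Gaussian matrices is exact. *IEEE Trans. Inf. Theory* 65.
- Sakata, A., and Tanzawa, H. (2026). Privacy-accuracy trade-offs in high-dimensional LASSO under perturbation mechanisms. arXiv:2603.26227.
- Tanzawa, H., and Sakata, A. (2026). Stabilizing private LASSO under heterogeneous covariates via anisotropic objective perturbation. arXiv:2605.01492.
- Wang, Y.-X., Fienberg, S. E., and Smola, A. (2015). Privacy for free: posterior sampling and stochastic gradient Monte Carlo. *ICML*.
- Wang, Y.-X., Lei, J., and Fienberg, S. E. (2016). On-average KL-privacy and its equivalence to generalization for max-entropy mechanisms. arXiv:1605.02277.
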